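# Simple Learning of DNF Using Small Subcubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty showed that $O(\log n)$-term DNF, and more generally any monotone function of $O(\log n)$ terms, is learnable in deterministic polynomial time from membership and equivalence queries with DNF hypotheses. We give a simpler proof. The algorithm keeps a list of subcubes on which the target is 1. A positive counterexample starts a new subcube and a negative counterexample doubles an old one. For $k$ terms there are never more than $2^k$ subcubes, and none has dimension above $k$.

We also give a shorter form of Bshouty's argument for almost unate DNF.

## 1 Introduction

How can a learner check that the target is 1 on an entire subcube? The obvious way is to ask a membership query at every point. This looks useless for learning DNF, since the subcubes to be found may have exponentially many points.

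However, the learner need not check the subcubes it proposes. It can keep a small subcube that has been checked, and propose the conjunction of those of its literals that cannot be deleted. If the proposal is too general, the counterexample points to one more variable that should be set free. We show that for a target with $k$ terms, the variables freed in this way correspond to linearly independent vectors in $\mathbb R^k$. The small subcube therefore never has more than $2^k$ points, and the obvious check is all we need.

## 2 Results

Both results are due to Bshouty [Bs97], and the contribution here is in the proofs. Both algorithms are deterministic, run in polynomial time, use membership and equivalence queries, and have polynomial size DNF hypotheses.

- An algorithm for the functions $g(T_1,\dots,T_k)$, where $g$ is monotone, the $T_j$ are terms and $k=O(\log n)$. This class includes $O(\log n)$-term DNF. The algorithm asks at most $(k+1)2^k+1$ equivalence queries and $6n4^k$ membership queries.

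This is the main theorem, Results 1 and 2 of [Bs97]. The earlier deterministic algorithms for $O(\log n)$-term DNF [BR92, Bs93] need a construction of universal sets. The algorithm of [Bs97] avoids them. It runs Angluin's monotone DNF learner [A88] under guessed signs for the variables, restarts it when a guess fails, and grows a decision tree with a copy of the learner at each leaf. The proofs of Kushilevitz [Kus97] and of Beimel et al. [BBB+00] rest on general algorithms for learning automata. Alman et al. [ANPS25] obtain a better dependence on $k$, with threshold function hypotheses and a much longer analysis.

The proof given here has two update rules and two short lemmas, both proved in full. It calls no other learning algorithm and uses no universal sets, automata, sign guesses, restarts or decision trees.

Several ingredients have earlier sources. Collecting the sensitive literals of a single positive point is a step in [BR92], and sets of auxiliary variables that grow on negative counterexamples appear in [ANPS25]. Walking from a positive to a negative example is standard and is used in [Bs97]. In Lemma 1, an assignment is read off from the signs of a linear dependence. This is the "linear autarky" device from the study of unsatisfiable formulas [DDK98, Kul00]. For DNF, Lemma 2 is the bound of Chandra and Markowsky [CM78]. We use the known minimal cover proof (see [MS86, SST08]), which works for every monotone $g$.

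- An algorithm for polynomial size DNF that is unate apart from $O(1)$ terms and $O(\log n)$ variables.

This is Result 3 of [Bs97], and here the simplification is more modest. We keep Bshouty's idea of splitting on non-unate variables, but replace the monotone learner and the sign guesses by one set of observed literals. The results of [Bs97] in other learning models are separate theorems and are not treated.

## 3 Preliminaries

The target is a function $f:\{0,1\}^n\to\{0,1\}$. A *membership query* at $a$ returns $f(a)$. An *equivalence query* with a hypothesis $h$ either confirms that $h\equiv f$ or returns a point $a$ with $h(a)\ne f(a)$. This counterexample is *positive* if $f(a)=1$ and *negative* otherwise. A function $g$ is *monotone* if changing an input from 0 to 1 never decreases its value.

A *term* is a set of literals with no complementary pair, read as their conjunction. (A contradictory conjunction in the target can be replaced by the constant 0.) Set notation for terms always refers to their literals. A DNF is a disjunction of terms. The empty term is 1 and the empty DNF is 0.

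The *points* of a term $Q$ are the assignments that satisfy it. A variable that does not occur in $Q$ is *free*, and the number $d$ of free variables is the *dimension* of $Q$. We call $Q$ an *implicant* of $f$ if $f$ is 1 at all its points. This can be tested with $2^d$ membership queries.

For an implicant $Q$ define
$$\mathrm{core}(Q)=\{\ell\in Q \;:\; Q\setminus\{\ell\}\text{ is not an implicant}\}.$$
An implicant is *prime* if it equals its core. Every implicant contains a prime one, obtained by deleting literals for as long as possible. A term that contains an implicant is itself an implicant, so
$$\text{if } P\subseteq Q \text{ are implicants, then } \mathrm{core}(Q)\subseteq P. \tag{1}$$

## 4 Techniques and Results

### 4.1 Learning monotone functions of $k$ terms

Let $f=g(T_1,\dots,T_k)$ with $g$ monotone. The learner needs to know neither $g$ nor $k$. It keeps a list of implicants $Q_1,\dots,Q_t$, initially empty, and asks equivalence queries with
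$$h=\mathrm{core}(Q_1)\vee\dots\vee\mathrm{core}(Q_t)$$
until one succeeds. All implicant tests are done by exhaustive membership queries. There are two rules.

- **Positive counterexample $a$.** Append to the list the term whose only point is $a$.

- **Negative counterexample $b$.** Take an entry $Q$ whose core is satisfied by $b$. In a copy of $Q$, negate one by one the literals that are false at $b$, and stop as soon as the copy is not an implicant. Delete from $Q$ the literal that was negated last.

In the second rule we do stop, because after all the negations $b$ would be a point of the copy. The deleted literal is false at $b$, so it is not in $\mathrm{core}(Q)$. Hence $Q$ remains an implicant.

We first show that the subcubes stay small.

**Lemma 1.** *Every entry of the list has dimension at most $k$.*

**Proof.** Give each variable $x_p$ a vector $v_p\in\mathbb R^k$, where $v_p[j]$ is $1$ if $x_p\in T_j$, is $-1$ if $\bar x_p\in T_j$, and is $0$ otherwise. An entry starts with no free variables. It suffices to show that when a variable $x_i$ is freed, $v_i$ is outside the span of the vectors of the variables already free in that entry.

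Let $W$ and $W'$ be the copy just before and just after the last negation. They differ only in the sign of $x_i$. The term $W$ is an implicant, while $W'$ has a point $y$ with $f(y)=0$.

Suppose that $\sum_p\lambda_pv_p=0$, where $\lambda_i\neq0$ and every other nonzero $\lambda_p$ belongs to a free variable of $W$. Define
$$z_p=\begin{cases}1&\text{if }\lambda_p>0,\\ 0&\text{if }\lambda_p<0,\\ y_p&\text{if }\lambda_p=0.\end{cases}$$
Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that $z_i\ne y_i$. Then $z$ is a point of $W$, so $f(z)=1$.

For each $j$ consider the equation $\sum_p\lambda_pv_p[j]=0$. If all its summands are zero, then $z$ and $y$ agree on the variables of $T_j$. Otherwise some summand is negative, and the corresponding literal of $T_j$ is false at $z$. In both cases $T_j(z)\le T_j(y)$. Since $g$ is monotone, $f(z)\le f(y)=0$, a contradiction. $\square$

The next lemma will bound the length of the list.

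**Lemma 2.** *The function $f$ has at most $2^k$ prime implicants.*

**Proof.** For $J\subseteq\{1,\dots,k\}$ let $f_J\le f$ be obtained by replacing every $T_j$ with $j\notin J$ by 0. Given a prime implicant $P$, take a minimal $J$ such that $f_J$ is 1 at all points of $P$, and put $S=\bigcup_{j\in J}T_j$. We claim that
$$P=\{\ell\in S:\bar\ell\notin S\},$$
so that $J$ determines $P$.

Let $\ell\in P$. A term containing $\bar\ell$ is 0 at all points of $P$ and could be dropped from $J$, so $\bar\ell\notin S$. If also $\ell\notin S$, then $f_J$ does not depend on this variable and $P\setminus\{\ell\}$ is an implicant. Since $P$ is prime, $\ell\in S$.

Conversely, suppose that $\ell\in S$, $\bar\ell\notin S$ and $\ell\notin P$. Let $J'=\{j\in J:\ell\notin T_j\}$. For a point $x$ of $P$, let $x'$ be $x$ with $\ell$ set to false. Then $x'$ is also a point of $P$, and $f_{J'}(x)=f_{J'}(x')=f_J(x')=1$. This contradicts the minimality of $J$. $\square$

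The main theorem now follows.

**Result 1** *Every function $g(T_1,\dots,T_k)$ with $g$ monotone is learned deterministically in time $\mathrm{poly}(n,2^k)$, with at most $(k+1)2^k+1$ equivalence queries and $6n4^k$ membership queries. Every hypothesis is a DNF with at most $2^k$ terms. For $k=O(\log n)$, and in particular for $O(\log n)$-term DNF, the time and the hypothesis size are polynomial in $n$.*

**Proof.** At any moment of the run, choose a prime implicant $P_i\subseteq Q_i$ for each entry. Entries only lose literals, so by (1) the term $P_i$ contains every core that entry $i$ has had so far. Let $i<j$. The counterexample that started entry $j$ satisfies $P_j$. It falsified the core that entry $i$ had at the time, so it falsifies $P_i$. Thus the $P_i$ are distinct, and by Lemma 2 the list has at most $2^k$ entries.

Hence there are at most $2^k$ positive counterexamples. Each negative counterexample raises the dimension of an entry, so by Lemma 1 there are at most $k2^k$ of those.

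While an entry has dimension $d$, we spend at most $n2^{d+1}$ membership queries on its core and at most $n2^d$ on the second rule. Summing over $d\le k$ gives fewer than $6n2^k$ queries per entry. The remaining work is polynomial in $n$ and the number of queries. $\square$

### 4.2 Learning almost unate DNF

Now let $f=U\vee T_1\vee\dots\vee T_s$ be a DNF with $m$ terms in all. The terms $T_j$ are arbitrary. Outside an unknown set $R$ of $r$ variables, no variable occurs in the DNF $U$ with both signs.

The learner keeps a partition of $\{0,1\}^n$ into *cells*, each given by a term, and begins with the empty term as the only cell. A term of $f$ is *alive* in a cell if they have a common point. Each cell $C$ has its own set $L$ of literals and its own list of stored positive points, both empty when the cell is created. Write $L(c)$ for the set of literals of $L$ that are true at $c$. The hypothesis is the disjunction of the terms $C\cup L(c)$ over all cells $C$ and their stored points $c$.

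A counterexample is handled in the cell $C$ that contains it. The first rule is the descent of [A88], restricted to literals already observed.

- **Positive counterexample $a$.** Starting at $a$, flip true literals of $L$ to false, one at a time, for as long as some such flip keeps $f$ equal to 1. Store the final point.

- **Negative counterexample $b$.** Take a stored point $c$ such that $b$ satisfies $L(c)$. Starting at $c$, flip the bits that differ from $b$ one at a time until $f$ becomes 0. Let $\ell$ be the literal made false by the last flip. If $\bar\ell\notin L$, add $\ell$ to $L$ and discard the points stored in $C$. Otherwise replace $C$ by the two new cells $C\cup\{\ell\}$ and $C\cup\{\bar\ell\}$.

In the second rule $\ell$ is true at $c$ and false at $b$, so it is not yet in $L$ and its variable is free in $C$. It also belongs to every term of $f$ that was satisfied just before the last flip. Therefore $L$ never contains a complementary pair, both rules stay inside $C$, and every literal found occurs in a term alive in $C$.

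**Lemma 3.** *A cell receives at most $(n+1)(m+1)$ counterexamples.*

**Proof.** The set $L$ takes at most $n+1$ values, and a negative counterexample either enlarges $L$ or ends the cell. It remains to show that at most $m$ positive counterexamples arrive while $L$ is fixed.

Let such a counterexample $a$ lead to the stored point $c$, and let $T$ be a term of $f$ satisfied by $c$. A literal of $L(c)$ outside $T$ could still be flipped, so $L(c)=L\cap T$. This leaves at most $m$ possibilities for $L(c)$. None is repeated, because $a$ satisfies $C\cup L(c)$ and falsified the previous hypothesis. $\square$

**Lemma 4.** *The partition never has more than $2^r(n+1)^s$ cells.*

**Proof.** The splits form a binary tree whose leaves are the current cells. If $C$ is split on a variable outside $R$, then both literals of that variable occur in terms alive in $C$. These terms cannot both belong to $U$, so one of them is some $T_j$. Choose one such $T_j$ and mark the edge to the child in which it is no longer alive.

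A path from the root has at most $s$ marked edges. It is determined by an assignment to $R$ together with the set of variables on its marked edges. There are at most $2^r(n+1)^s$ such pairs. $\square$

**Result 2** *For $s=O(1)$ and $r=O(\log n)$, the above class is learned deterministically from membership and equivalence queries in time $\mathrm{poly}(n,m)$. Every hypothesis is a DNF of size $\mathrm{poly}(n,m)$.*

**Proof.** By Lemma 4, fewer than $2^{r+1}(n+1)^s$ cells are ever created. By Lemma 3, there are fewer than $2^{r+1}(n+1)^{s+1}(m+1)$ counterexamples. Each costs $O(n^2)$ membership queries and adds at most one term to the hypothesis. $\square$

## References

- [A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
- [ANPS25] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. In *Proceedings of the 66th Symposium on Foundations of Computer Science*, 2025. arXiv:2507.20336.
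- [BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.
- [BR92] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 382–389, 1992.
- [Bs93] N. H. Bshouty. Exact learning via the monotone theory. In *Proceedings of the 34th Symposium on Foundations of Computer Science*, pages 302–311, 1993.
- [Bs97] N. H. Bshouty. Simple learning algorithms using divide and conquer. *Computational Complexity*, 6(2):174–194, 1997. Result numbers refer to the preliminary version.
- [CM78] A. K. Chandra and G. Markowsky. On the number of prime implicants. *Discrete Mathematics*, 24(1):7–11, 1978.
- [DDK98] G. Davydov, I. Davydova and H. Kleine Büning. An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF. *Annals of Mathematics and Artificial Intelligence*, 23:229–245, 1998.
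- [Kul00] O. Kullmann. Investigations on autark assignments. *Discrete Applied Mathematics*, 107:99–137, 2000.
- [Kus97] E. Kushilevitz. A simple algorithm for learning $O(\log n)$-term DNF. *Information Processing Letters*, 61(6):289–292, 1997.
- [MS86] C. McMullen and J. Shearer. Prime implicants, minimum covers, and the complexity of logic simplification. *IEEE Transactions on Computers*, 35(8):761–762, 1986.
- [SST08] R. H. Sloan, B. Szörényi and G. Turán. On $k$-term DNF with the largest number of prime implicants. *SIAM Journal on Discrete Mathematics*, 21(4):987–998, 2008.
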